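\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\ca}{\mathcal A}
\newcommand{\ci}{\mathcal I}
\newcommand{\cl}{\mathcal L}
\newcommand{\cm}{\mathcal M}
\newcommand{\cq}{\mathcal Q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\re}{Re}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}
\title{Small Residuals in Nonnegative Inverse Eigenvalue Problems:
Isospectral Sets at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

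\begin{abstract}
Numerical methods for the nonnegative inverse eigenvalue problem stop when a
nonnegative matrix is close to a matrix with the required spectrum. We ask what
this certifies. We first show that, for self-conjugate lists of $n\ge4$ numbers,
the infimum of the residual of Zhao, Bai and Jin depends only on the sum of the
list, and is zero whenever the sum is nonnegative. We then prove that a complex
matrix $X\ne0$ of order $n\ge2$ with eigenvalues in the unit disc lies within
$C_n\|X\|^{-1/(n-1)}$ of a matrix with any other spectrum in the disc having the
same sum. The exponent is optimal for every two distinct spectra. The bound holds
for real matrices if the new spectrum has at most one nonreal pair, and it can
fail with two. Hence, for any closed constraint set and such spectra of a given
sum, either a zero infimum of the residual always implies solvability, or the
infimum is always zero. Finally, we treat prescribed entries with a symmetric
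pattern, positive off-diagonal values, at least three free off-diagonal entries
in each row and a feasible trace. There the second alternative holds exactly when
the graph of free entries has a triangle or a dominating edge.
\end{abstract}

\section{Introduction}
A real matrix is called nonnegative if none of its entries is negative. Such
matrices describe Markov chains, weighted digraphs and input-output models, whose
long-term behaviour is governed by the spectrum \cite{BP}. The associated inverse
problem reads as follows.

\medskip
{\bf NIEP.} {\em For a list $\sigma$ of $n$ complex numbers which is closed under
conjugation, construct a nonnegative matrix of order $n$ with spectrum $\sigma$.}
\medskip

Solvability conditions are surveyed in \cite{JMPP}. On the numerical side, Orsi
\cite{O} projects alternately onto the nonnegative matrices and the complex
matrices with spectrum $\sigma$. Zhao, Bai and Jin \cite{ZBJ} apply a Riemannian
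Newton method to the equation
\begin{equation}\label{eq:G}
G(S,Q,V):=S\odot S-Q(\Lambda+V)Q^T=0,
\end{equation}
where $\Lambda+V$ is a real Schur form with spectrum $\sigma$, and to a variant
with prescribed entries. All the methods compared in \cite{ZBJ} are stopped when
the residual falls below $10^{-8}$, and the convergence theory there assumes that
the iterates have an accumulation point. In the symmetric and the stochastic
versions of the problem, one of the two sets to be intersected is compact. In
\eqref{eq:G} both are unbounded, and so they might approach each other without
meeting. This suggests the following question.

\medskip
{\bf Question.} {\em If the residual can be made arbitrarily small, what does
this say about $\sigma$?}
\medskip

The closest earlier work belongs to perturbation theory. Henrici \cite{H} and
Elsner \cite{E} bound from above the distance that the eigenvalues can move, in
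terms of the departure from normality and of the norm, respectively. Perturbed
Jordan blocks and scaled companion matrices are the classical examples of large
movement; see \cite{DH}. In the converse direction, Ruhe \cite{Ru} showed that a
matrix with very ill-conditioned eigenvectors is close to one with a multiple
eigenvalue. A single prescribed eigenvalue $\mu$ is obtained at a cost equal to
the least singular value of $\mu I-X$, which is at most
$(|\det(\mu I-X)|/\|\mu I-X\|_2)^{1/(n-1)}$. For several prescribed eigenvalues
the cost has been studied through singular value optimization
\cite{Gr,L,KMNT}; see \cite{NP} for matrix nearness problems in general. We know
of no earlier bound which shows that the cost of prescribing the whole spectrum,
with the trace unchanged, tends to zero as an arbitrary matrix with bounded
eigenvalues grows.

In this paper we prove such a bound, with the optimal exponent, and we answer the
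question. For $n\ge4$ the infimum of $\|G\|$ is determined by the sum of $\sigma$
alone (Theorem \ref{th:niep}). Our main result shows that this phenomenon is not
tied to nonnegativity: once the trace is right, all $n$ eigenvalues can be
prescribed at a cost of the same order $\|X\|^{-1/(n-1)}$ as in the bound above
for one eigenvalue (Theorems \ref{th:main} and \ref{th:sharp}). This holds over
$\C$, and over $\R$ when the target has at most one nonreal pair. It yields a
dichotomy for arbitrary closed constraints (Theorem \ref{th:dich}), which we
decide for a class of symmetric patterns of prescribed entries (Theorem
\ref{th:pe}). Assigning eigenvalues one at a time by orthogonal deflation is an
idea from pole placement \cite{MP}. The new ingredient is Lemma \ref{lem:tilt},
which controls how much nonnormality survives a deflation.

We fix some notation. The field $\F$ is $\R$ or $\C$, and ``unitary'' means
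``orthogonal'' when $\F=\R$. The symbol $\|\cdot\|$ stands for the Frobenius norm,
$\dist$ for the corresponding distance, and $\odot$ for the entrywise product.
Inequalities between real matrices are entrywise. We write $e_i$ for the
coordinate vectors, $E_{ij}:=e_ie_j^T$ and $\chi_X(z):=\det(zI-X)$. Lists are
unordered and may contain repetitions. The sum of a list $\sigma$ is
$\tau(\sigma)$, and $n\ge2$ throughout.

Section \ref{sec:res} determines the infimum of $\|G\|$. Section \ref{sec:asy}
contains the perturbation theorem, its optimality and the dichotomy. Prescribed
entries are treated in section \ref{sec:ext}. Section \ref{sec:ex} gives explicit
examples, and section \ref{sec:con} lists what remains open.

\section{The residual of the NIEP}\label{sec:res}
We begin by writing the residuals as distances between sets. We then compute the
infimum for \eqref{eq:G}.

\subsection{Reformulation}
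In \eqref{eq:G}, the matrix $\Lambda$ is block diagonal. It has a block
$\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ for each nonreal pair
$a\pm b\sqrt{-1}$ in $\sigma$, followed by the real elements of $\sigma$. The
matrix $S$ is real, $Q$ is orthogonal, and $V$ is real and strictly block upper
triangular. Let $\cm(\Lambda)$ be the set of all matrices $Q(\Lambda+V)Q^T$, and
put
\[
\ci_\F(\sigma):=\{X\in\F^{n\times n}\mid X\text{ has spectrum }\sigma\}.
\]
With $\R^{n\times n}_+$ denoting the set of nonnegative matrices, we have
\[
\inf\|G\|=\dist\big(\cm(\Lambda),\R^{n\times n}_+\big).
\]
If $\sigma$ is real, then $\cm(\Lambda)=\ci_\R(\sigma)$ by Schur's theorem.
Otherwise $\cm(\Lambda)$ is smaller, as Steidl and Winkler \cite{SW} pointed out
for the stochastic problem. The residual of the alternating projection method is
the distance between a point of $\ci_\C(\sigma)$ and a point of
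$\R^{n\times n}_+$.

\subsection{Infimum of the residual}
Let $\ca(\Lambda)$ be the closure of the set of real matrices $W$ such that
$W\le X$ for some $X\in\cm(\Lambda)$. This set is preserved by decreasing entries
and by permutation similarity. The following lemma lets us combine blocks.

\begin{lemma}\label{lem:merge}
Let $A\in\ca(\Lambda_1)$, $D\in\ca(\Lambda_2)$ and $t\ge0$. For all real matrices
$B\ge0$ and $Z$ of suitable sizes,
\[
\mat{A-BZ&tB\\0&D+ZB}\in\ca(\Lambda_1\oplus\Lambda_2).
\]
\end{lemma}

\begin{proof}
It suffices to treat $A\in\cm(\Lambda_1)$ and $D\in\cm(\Lambda_2)$. For $R\ge t$,
set
\[
X:=\mat{A&RB\\0&D},\qquad \Omega:=\mat{0&-Z^T\\Z&0}.
\]
Then $\cm(\Lambda_1\oplus\Lambda_2)$ contains $X$, and hence also
\[
e^{\Omega/R}Xe^{-\Omega/R}=\mat{A-BZ&RB\\0&D+ZB}+O(1/R).
\]
Since $RB\ge tB$, the claim follows as $R\to\infty$.
\end{proof}

\begin{theorem}\label{th:niep}
For every self-conjugate list $\sigma$ of $n\ge4$ numbers,
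\[
\inf\|G\|=\max\{0,-\tau(\sigma)\}/\sqrt n .
\]
\end{theorem}

\begin{proof}
The lower bound follows from $\sqrt n\,\|G\|\ge\tr G\ge-\tau(\sigma)$. For the
upper bound it is enough to show that $(\tau(\sigma)/n)I\in\ca(\Lambda)$.

Call a matrix $\Lambda$ of order at least two \emph{flexible} if
$\Delta+tE_{ij}\in\ca(\Lambda)$ for all real diagonal $\Delta$ with
$\tr\Delta=\tr\Lambda$, all $t\ge0$ and all $i\ne j$. By permutation similarity,
it suffices to check this for one position $(i,j)$.

(a) \emph{Two blocks of order one form a flexible matrix.} This is Lemma
\ref{lem:merge} with $B=1$.

(b) \emph{Two blocks of order two form a flexible matrix.} Up to permutation
similarity, the blocks are
$A=\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ and
$D=\left[\begin{smallmatrix}a'&-b'\\b'&a'\end{smallmatrix}\right]$ with $b,b'>0$.
Let $\Delta=\Diag(d_1,\ldots,d_4)$ have trace $2a+2a'$, and suppose first that
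$\kappa:=d_1+d_3-a-a'\ge0$. For $g,h\ge1$ take
\[
B=\mat{1&h\kappa/g\\0&h},\qquad Z=B^{-1}\mat{a-d_1&b\\-g&a-d_2}.
\]
Then
\[
A-BZ=\mat{d_1&0\\g-b&d_2},\quad
D+ZB=\mat{d_3&h\big(b+\kappa(\kappa+d_2-d_1)/g\big)-b'\\b'-g/h&d_4}.
\]
The off-diagonal entries are nonnegative if first $g$ and then $h$ is taken
large. Hence $\Delta+t(E_{13}+E_{24})\in\ca(\Lambda)$. The permutation $(12)(34)$
fixes $E_{13}+E_{24}$ and changes the sign of $\kappa$, which settles the case
$\kappa<0$.

(c) \emph{Adjoining one block on either side preserves flexibility.} Let
$\Delta=\Delta_1\oplus\Delta_2$ have the trace of $\Lambda_1\oplus\Lambda_2$.
Suppose that $\Lambda_1$ is a single block and $\Lambda_2$ is flexible. Take
$A=\Lambda_1$, $B=[\,I\ \ 0\,]$ and $Z=B^T(\Lambda_1-\Delta_1)$. Then
$A-BZ=\Delta_1$. The matrix $D:=\Delta_2-ZB$ has the trace of $\Lambda_2$ and at
most one positive off-diagonal entry, so it lies in $\ca(\Lambda_2)$. Now apply
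Lemma \ref{lem:merge}. If instead $\Lambda_2$ is the single block, take
$D=\Lambda_2$, $B=[\,I\ \ 0\,]^T$, $Z=(\Delta_2-\Lambda_2)B^T$ and
$A=\Delta_1+BZ$.

For $n\ge4$ the matrix $\Lambda$ has two adjacent blocks of equal order. It is
therefore flexible by (a)--(c).
\end{proof}

The next result shows that a descent flow can follow these spurious approximate
solutions. Its proof is given in Appendix A.

\begin{corollary}\label{cor:flow}
Let $n\ge4$, and let $\sigma$ be a self-conjugate list with $\tau(\sigma)\ge0$
for which the NIEP has no solution. There is $\epsilon_0>0$ such that every
trajectory of the negative gradient flow of $\frac12\|G\|^2$ which starts in the
nonempty open set $\{\|G\|<\epsilon_0\}$ satisfies $\|G\|\to0$ and
$\|V\|\to\infty$.
\end{corollary}

\section{Asymptotic analysis}\label{sec:asy}
We now compare different isospectral sets far from the origin. For a polynomial
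$P$ with scalar, vector or matrix coefficients, let $|P|$ be the largest norm of
a coefficient. We measure nonnormality by the unitarily invariant quantity
\[
\gamma(X):=|\adj(zI-X)|.
\]
The coefficient of $z^{n-2}$ in $\adj(zI-X)$ is $X-(\tr X)I$. Hence
\begin{equation}\label{eq:gamma}
\gamma(X)\ge\|X\|-\sqrt n\,|\tr X|.
\end{equation}
A polynomial $q\in\F[z]$ is \emph{compatible} with $X\in\F^{n\times n}$ if
$\deg(q-\chi_X)\le n-2$.

In the lemmas below, $b\ge1$ is a bound for the polynomials involved. The letters
$c,C$ denote positive constants which depend only on $n$ and $b$ and may change
from line to line. The roots and the monic divisors of a monic polynomial $p$ of
degree $n$ with $|p|\le b$ are bounded by $C$. We also use the estimate
\begin{equation}\label{eq:prod}
c\,|P_1|\,|P_2|\le|P_1P_2|\le C\,|P_1|\,|P_2|
\end{equation}
for polynomials of degree and size at most $n$, where $P_1$ is a scalar, or $P_1$
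is a column and $P_2$ is a row. It follows from homogeneity and compactness, since
such a product vanishes only if one of its factors does.

\subsection{Distance to an isospectral set}
We need three lemmas. The first one creates a real eigenvalue and settles the
case of order two.

\begin{lemma}\label{lem:root}
There is $C_0=C_0(n,b)$ such that the following holds for all
$X\in\F^{n\times n}$ with $|\chi_X|\le b$ and $\gamma(X)\ge C_0$.
\begin{itemize}
\item[\rm(i)] Some $X'\in\F^{n\times n}$ with $\tr X'=\tr X$ has an eigenvalue in
$[-1,1]$ and satisfies $\|X'-X\|\le C/\gamma(X)$, $|\chi_{X'}|\le C$ and
$\gamma(X')\ge\gamma(X)/(2n)$.
\item[\rm(ii)] If $n=2$ and $q$ is compatible with $X$, with $|q|\le b$, then
$q=\chi_{X'}$ for some $X'\in\F^{2\times2}$ with $\|X'-X\|\le C/\gamma(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B$ be a coefficient of $\adj(zI-X)$ of norm $\gamma(X)$. The trace of
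$\adj(zI-X)$ is the derivative of $\chi_X$, so $|\tr B|\le nb$. After a unitary
similarity, $B$ has constant diagonal \cite[\S2.2]{HJ}. If $C_0=2nb$, then some
off-diagonal entry of $B$, say $B_{12}$, has modulus at least $\gamma(X)/(2n)$.
Thus $a(z):=\adj(zI-X)_{12}$ satisfies $|a|\ge\gamma(X)/(2n)$.

For $X'=X+tE_{21}$ we have $\chi_{X'}=\chi_X-ta$ and $\adj(zI-X')_{12}=a$. By the
equivalence of norms, there is $\nu\in[-1,1]$ with $|a(\nu)|\ge c|a|$. The choice
$t=\chi_X(\nu)/a(\nu)$ gives $|t|\,|a|\le C$ and proves (i). If $n=2$, then $a$
and $\chi_X-q$ are constants, and $t=(\chi_X-q)/a$ proves (ii).
\end{proof}

The second lemma is the main step. A perturbation of size $\eta$ either reaches
the target, or allows a deflation which retains a fraction of order $\eta$ of
$\gamma$.

\begin{lemma}\label{lem:tilt}
Let $n\ge3$ and $0<\eta\le1$. Let $q$ be compatible with $X\in\F^{n\times n}$,
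let $|\chi_X|,|q|\le b$, and let $\mu\in\F$ be a common root of $\chi_X$ and $q$.
Then there are $X'\in\F^{n\times n}$ and $t\in[0,1]$ with
\[
\|X'-X\|\le\eta,\qquad \chi_{X'}=(1-t)\chi_X+tq,
\]
such that either $t=1$, or $X'$ is unitarily similar to a matrix
$\left[\begin{smallmatrix}\mu&*\\0&Y\end{smallmatrix}\right]$ with
$\gamma(Y)\ge c\,\eta\,\gamma(X)$.
\end{lemma}

\begin{proof}
After a unitary similarity we have $X=X_0$, where
\[
X_r:=\mat{\mu&w^T\\r&A},\qquad r\in\F^{n-1}.
\]
Put $P:=\adj(zI-A)$. Then $\chi_{X_r}=\chi_X-w^TPr$. The map $r\mapsto w^TPr$ is
linear from $\F^{n-1}$ to the polynomials of degree at most $n-2$, and these two
spaces have the same dimension.

If $w^TPr=\chi_X-q$ has a solution with $\|r\|\le\eta$, we are done with $t=1$.
Otherwise there is $r$ with
\[
\|r\|=\eta,\qquad w^TPr=t(\chi_X-q),\qquad 0\le t<1.
\]
Indeed, we scale down the solution if the map is invertible, and we take a kernel
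vector if it is not. Fix this $r$. Since $\chi_{X_r}(\mu)=0$, the matrix $X_r$
has a unit eigenvector $v\in\F^n$ for $\mu$. In an orthonormal basis starting
with $v$, it takes the form
$\left[\begin{smallmatrix}\mu&*\\0&A'\end{smallmatrix}\right]$. We claim that
\begin{equation}\label{eq:claim}
\eta\,\gamma(X)\le C\big(\gamma(A)+\gamma(A')\big).
\end{equation}
The lemma then holds with $(X',Y)=(X,A)$ or with $(X',Y)=(X_r,A')$.

The block inversion formula gives
\begin{equation}\label{eq:adj}
\chi_A\adj(zI-X_r)=\chi_{X_r}\mat{0&0\\0&P}+u\,y,\qquad
u:=\mat{\chi_A\\Pr},\quad y:=\mat{\chi_A&w^TP}.
\end{equation}
The same identity with $0$ in place of $r$, together with \eqref{eq:prod}, yields
\begin{equation}\label{eq:one}
\gamma(X)\le C\big(\gamma(A)+|y|\big).
\end{equation}
Let $\Pi$ be the orthogonal projector onto $v^\perp$. In the basis starting with
$v$, the only nonzero block of $\Pi\adj(zI-X_r)$ is $(z-\mu)\adj(zI-A')$. We
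multiply \eqref{eq:adj} on the left by $\Pi$ and use \eqref{eq:prod} to get
\begin{equation}\label{eq:two}
|\Pi u|\,|y|\le C\big(\gamma(A)+\gamma(A')\big).
\end{equation}
Finally, let $e:=\eta^{-1}\left[\begin{smallmatrix}0\\r\end{smallmatrix}\right]$.
The two leading coefficients of $u$ are $e_1$ and $\eta e-(\tr A)e_1$. Hence
$\|\Pi e_1\|\le|\Pi u|$ and $\eta\|\Pi e\|\le C|\Pi u|$. The vectors $e_1$ and $e$
are orthonormal, so Bessel's inequality gives
$\|\Pi e_1\|^2+\|\Pi e\|^2\ge2-\|v\|^2=1$. Therefore $|\Pi u|\ge c\eta$. With
\eqref{eq:one} and \eqref{eq:two}, this proves \eqref{eq:claim}.
\end{proof}

The third lemma assigns a further eigenvalue while keeping those already
assigned.

\begin{lemma}\label{lem:step}
There is $M=M(n,b)\ge b$ with the following property. Let $0<\eta\le1$, and let
$X\in\F^{n\times n}$ satisfy $|\chi_X|\le b$ and $\gamma(X)\ge M\eta^{1-n}$. Let
$f$ be a monic divisor of $\chi_X$ of degree $k\le n-2$ with all roots in $\F$.
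\begin{itemize}
\item[\rm(i)] If $\mu\in\F$ and $|\mu|\le b$, then $(z-\mu)f$ divides $\chi_{X'}$
for some $X'\in\F^{n\times n}$ with $\|X'-X\|\le M\eta$, $\tr X'=\tr X$ and
$|\chi_{X'}|\le M$.
\item[\rm(ii)] If $k=n-2$ and $q$ is a multiple of $f$ compatible with $X$, with
$|q|\le b$, then $q=\chi_{X'}$ for some $X'\in\F^{n\times n}$ with
$\|X'-X\|\le M\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
The statement remains true when $M$ is increased. We use induction on $n$, for
all $b$ at once. The case $n=2$ follows from Lemma \ref{lem:root}(ii), applied
for (i) to $q=(z-\mu)(z+\mu-\tr X)$ with a larger bound. Let $n\ge3$.

Suppose first that $k\ge1$, and let $\mu_1$ be a root of $f$. For (i), put
$q:=f\cdot(z-\mu)z^{n-k-2}(z-\beta)$, where $\beta\in\F$ makes $q$ compatible
with $X$. In both parts, $|q|\le C$ and $f$ divides $q$. Apply Lemma
\ref{lem:tilt} with the root $\mu_1$. If $t=1$, we are done. Otherwise
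$\chi_{X'}$ is still divisible by $f$, and the matrix $Y$ of order $n-1$
satisfies
\[
|\chi_Y|\le C,\qquad \frac{f}{z-\mu_1}\ \Big|\ \chi_Y,\qquad
\gamma(Y)\ge cM\eta^{2-n},
\]
where $c,C$ do not depend on $M$. For $M$ large enough, the induction hypothesis
applies to $Y$ and $f/(z-\mu_1)$, with $\mu$ in (i) and with $q/(z-\mu_1)$ in
(ii). Replacing the block $Y$ by the resulting matrix gives the assertion.

If $k=0$, only (i) is in question. Lemma \ref{lem:root}(i) creates an eigenvalue
$\nu\in[-1,1]$ at a cost of at most $C\eta/M$. It keeps the trace, leaves the
characteristic polynomial bounded by $C$, and reduces $\gamma$ by a factor of at
most $2n$. We now apply the case $k=1$ with $f=z-\nu$.
\end{proof}

For $\F=\C$ we call every list \emph{admissible}. For $\F=\R$ a list is
admissible if it is self-conjugate and has at most one nonreal pair. We can now
prove the main result.

\begin{theorem}\label{th:main}
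There is a constant $C_n$, depending only on $n$, with the following property.
Let $0\ne X\in\F^{n\times n}$, let $\sigma$ be an admissible list of $n$ numbers,
and let $\rho>0$ bound the moduli of the eigenvalues of $X$ and of the elements
of $\sigma$. Then
\[
0\ \le\ \dist\big(X,\ci_\F(\sigma)\big)-\frac{|\tr X-\tau(\sigma)|}{\sqrt n}
\ \le\ C_n\,\rho\Big(\frac{\rho}{\|X\|}\Big)^{1/(n-1)}.
\]
\end{theorem}

\begin{proof}
The left inequality holds because $|\tr E|\le\sqrt n\|E\|$. Adding
$\delta=(\tr X-\tau(\sigma))/n$ to each element of $\sigma$ translates
$\ci_\F(\sigma)$ by $\delta I$ and at most triples $\rho$. We may therefore assume
that $\tau(\sigma)=\tr X$ and, after scaling, that $\rho=1$.

Let $q$ be the monic polynomial with roots $\sigma$, and let
$\mu_1,\ldots,\mu_{n-2}$ be a sublist of $\sigma$ contained in $\F$. Put
$b_1:=2^n$ and $b_{j+1}:=M(n,b_j)$, so that $|q|,|\chi_X|\le b_1$. Set
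\[
\eta:=(2b_n/\|X\|)^{1/(n-1)}.
\]
For $j=1,\ldots,n-2$ we apply Lemma \ref{lem:step}(i) with $b=b_j$, $\mu=\mu_j$
and $f=\prod_{i<j}(z-\mu_i)$. We then apply Lemma \ref{lem:step}(ii) with
$b=b_{n-1}$.

These steps are allowed if $\|X\|\ge R_n:=2(nb_n+n^2)$. Indeed, then $\eta\le1$,
and each matrix which occurs has trace $\tr X$ and lies within $nb_n\eta$ of $X$.
By \eqref{eq:gamma}, it has $\gamma\ge\|X\|/2=b_n\eta^{1-n}$. The last matrix has
characteristic polynomial $q$, so the distance is at most $nb_n\eta$.

If $\|X\|<R_n$, the distance is at most $R_n+\sqrt n$, because $\ci_\F(\sigma)$
contains a normal matrix. This case is covered by enlarging $C_n$.
\end{proof}

\subsection{Optimality of the exponent}
The rate in Theorem \ref{th:main} cannot be improved for any two distinct spectra
with the same sum.

\begin{theorem}\label{th:sharp}
Let $\sigma\ne\sigma'$ be lists of $n$ numbers with the same sum, both
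self-conjugate if $\F=\R$. There are $c=c(\sigma,\sigma')>0$ and matrices
$X\in\ci_\F(\sigma')$ of arbitrarily large norm such that
\[
\dist\big(X,\ci_\F(\sigma)\big)\ge c\,\|X\|^{-1/(n-1)}.
\]
\end{theorem}

\begin{proof}
Let $p=z^n+\sum_kp_kz^{n-k}$ and $q$ be the monic polynomials with roots
$\sigma'$ and $\sigma$. After a real translation, $p(0)\ne q(0)$. For $0<\eta<1$,
let $X$ have superdiagonal $(\eta^{1-n},\eta,\ldots,\eta)$, first column
\[
X_{11}=-p_1,\qquad X_{k1}=-p_k\eta^{n+1-k}\quad(2\le k\le n),
\]
and zeros elsewhere. This is a diagonally scaled companion matrix of $p$, and
$\|X\|\sim\eta^{1-n}$ as $\eta\to0$. All rows except the first have norm
$O(\eta)$. If $\|E\|\le\eta$, we change one row at a time and use Hadamard's
inequality to obtain
\[
|\det(X+E)-\det X|=O\big(\eta^{1-n}\eta^{n-2}\|E\|\big)=O(\|E\|/\eta).
\]
If $X+E\in\ci_\F(\sigma)$, the left side equals $|p(0)-q(0)|$. Hence $\|E\|$ is
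at least a constant multiple of $\eta$.
\end{proof}

\subsection{A dichotomy for residuals}
Let $\cq\subset\F^{n\times n}$ be any nonempty closed set. Define the residual at
infinity by
\[
d_\infty(\sigma):=\lim_{R\to\infty}
\inf\{\dist(X,\cq)\mid X\in\ci_\F(\sigma),\ \|X\|\ge R\}\in[0,\infty].
\]

\begin{theorem}\label{th:dich}
Fix $\tau\in\F$. Then $d_\infty(\sigma)$ has the same value $d_\infty$ for all
admissible lists $\sigma$ with sum $\tau$. Hence exactly one of the following
holds.
\begin{itemize}
\item[\rm(F)] $d_\infty>0$. For every such list and every $\epsilon<d_\infty$,
the set $\{X\in\ci_\F(\sigma)\mid\dist(X,\cq)\le\epsilon\}$ is compact. In
particular, $\dist(\ci_\F(\sigma),\cq)=0$ only if $\ci_\F(\sigma)$ meets $\cq$.
\item[\rm(B)] $d_\infty=0$, and $\dist(\ci_\F(\sigma),\cq)=0$ for every such list.
\end{itemize}
\end{theorem}

\begin{proof}
Let $X_k\in\F^{n\times n}$ have trace $\tau$ and bounded eigenvalues, with
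$\|X_k\|\to\infty$. For every admissible $\sigma$ with sum $\tau$, Theorem
\ref{th:main} gives $\dist(X_k,\ci_\F(\sigma))\to0$. Thus
\begin{equation}\label{eq:dinf}
d_\infty(\sigma)\le\liminf_{k\to\infty}\dist(X_k,\cq).
\end{equation}
Taking $X_k$ in $\ci_\F(\sigma')$ for a second such list gives
$d_\infty(\sigma)\le d_\infty(\sigma')$, and equality follows by symmetry. The
set in (F) is closed, and it is bounded by the definition of $d_\infty$.
\end{proof}

We call the residual \emph{faithful} at $\tau$ in case (F), and \emph{blind} at
$\tau$ in case (B). By \eqref{eq:dinf}, a single spectrum with an unbounded
solution set makes the residual blind at its sum.

\section{Extensions}\label{sec:ext}
We turn to the second problem considered in \cite{ZBJ}.

\medskip
{\bf NIEP-PE.} {\em Solve the NIEP under the additional condition that the
$(i,j)$ entry equals a given number $a_{ij}\ge0$ for each $(i,j)$ in a given set
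$\cl$.}
\medskip

Let $\cq$ be the set of nonnegative matrices with these entries. We call $\tau$
\emph{feasible} if it is the trace of a matrix in $\cq$. The residual $H$ of
\cite{ZBJ} is obtained from $G$ by letting the first term range over $\cq$, so
that $\inf\|H\|=\dist(\cm(\Lambda),\cq)$. Thus Theorem \ref{th:dich} describes
$H$ for real lists when $\F=\R$. It describes the alternating projection residual
for all lists when $\F=\C$. The results below hold for both fields.

Call $(i,j)$ an \emph{arc} if $i\ne j$ and $(i,j)\notin\cl$. The first lemma
shows that $n+2$ arcs can make the residual blind, whatever the prescribed values
are.

\begin{lemma}\label{lem:blind}
Suppose that $(1,2)$, $(2,1)$ and $(2,3)$ are arcs, and that for each $i\ge3$
there is an arc $(i,j)$ with $j\ge3$. Suppose also that
{\rm(a)} $(3,1)$ is an arc, or {\rm(b)} for each $k\ge3$ at least one of $(2,k)$
and $(k,1)$ is an arc. Then the residual is blind at every feasible $\tau$.
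\end{lemma}

\begin{proof}
Take $F\in\cq$ with trace $\tau$ which vanishes on all arcs, and let
$0<\epsilon<1$. Define $v\in\R^n$ by $v_1=v_2=0$, $v_k=F_{k1}+\epsilon^2$ for
$k\ge4$, and
\[
v_3=1/\epsilon\ \text{ in case (a)},\qquad v_3=F_{31}+\epsilon\ \text{ in case (b)}.
\]
Then $\beta:=v_3^{-1}\sum_{k\ge4}F_{2k}v_k$ is $O(\epsilon)$. In case (b) this
uses $F_{2k}F_{k1}=0$.

Form $X$ from $F$ by replacing the first column with $F_{11}e_1+v$ and the $(2,3)$
entry with $-\beta$. Then $(Xv)_2=0$. Choose
$\lambda\ge\max_{i\ge3}(Xv)_i/v_i$. In each row $i\ge3$, increase the entry on an
arc $(i,j)$ with $j\ge3$ until $(Xv)_i=\lambda v_i$. This is possible since
$v_j>0$.

The span of $e_1$ and $v$ is now invariant under $X$. The matrix $E_{12}$
annihilates this span and has its range in it. Hence the matrices $X+RE_{12}$
with $R\ge0$ all have the same spectrum. They have trace $\tau$, and their
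distance from $\cq$ is $O(\epsilon)$ uniformly in $R$. Now \eqref{eq:dinf} gives
$d_\infty=O(\epsilon)$, and $\epsilon$ is arbitrary.
\end{proof}

For the opposite direction we use traces of powers, as is customary for the NIEP
\cite{LL}.

\begin{lemma}\label{lem:faith}
Suppose that all prescribed off-diagonal values are positive and that the arcs
contain no directed cycle of length three. Suppose also that for each arc $(i,j)$
there is $k\notin\{i,j\}$ with $(j,k),(k,i)\in\cl$. Then the residual is faithful
at every $\tau$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of matrices $X=F+E$ with a fixed spectrum such that
$F\in\cq$, $E\to0$ and $\|X\|\to\infty$. Write $F=P+B$, where $P$ is the part of
$F$ on the arcs. The matrices $B\ge0$ are bounded, because their traces are
bounded and their off-diagonal entries are fixed. Hence
$p:=\sum_{i,j}P_{ij}\to\infty$. Since $\tr X^2$ is constant,
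\[
0\le\tr P^2\le\tr F^2=\tr X^2-2\tr(FE)-\tr E^2=o(p).
\]
Put $N:=B+E$, and let $\delta>0$ be the least prescribed off-diagonal value. As
$\tr P^3=0$, we have
\[
\tr X^3=3\tr(P^2N)+3\tr(PN^2)+O(1).
\]
If $i\ne k$ and $(P^2)_{ik}>0$, then $(k,i)$ is not an arc, so eventually
$\re N_{ki}>0$. Also $\re N_{ii}\ge-o(1)$. Thus $\re\tr(P^2N)\ge-o(p)$. For each
arc $(i,j)$ we have $\re(N^2)_{ji}=(B^2)_{ji}+o(1)\ge\delta^2-o(1)$. It follows
that $\re\tr X^3\ge(3\delta^2-o(1))p\to\infty$, although $\tr X^3$ is constant.
\end{proof}

If $\cl$ is symmetric, the arcs form an undirected graph $\Gamma$ on
$\{1,\ldots,n\}$. An edge is \emph{dominating} if every other vertex is adjacent
to at least one of its ends. In this setting the two lemmas match exactly.

\begin{theorem}\label{th:pe}
Let $\cl$ be symmetric, let all prescribed off-diagonal values be positive, and
let $\Gamma$ have minimum degree at least three. Let $\tau$ be feasible. Then the
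residual is blind at $\tau$ if and only if $\Gamma$ has a triangle or a
dominating edge.
\end{theorem}

\begin{proof}
If $\Gamma$ has neither, Lemma \ref{lem:faith} applies. Otherwise, label the
vertices so that $\{1,2,3\}$ is a triangle, or so that $\{1,2\}$ is a dominating
edge and $3$ is another neighbour of $2$. By the degree condition, every vertex
has a neighbour outside $\{1,2\}$. Hence Lemma \ref{lem:blind} applies.
\end{proof}

Since $\cm(\Lambda)\subset\ci_\C(\sigma)$, Lemma \ref{lem:faith} shows that small
sublevel sets of $\|H\|$ are compact for every self-conjugate list. Under its
hypotheses, a descent method which enters such a set has an accumulation point,
as the convergence theory of \cite{ZBJ} requires.

\section{Examples}\label{sec:ex}
The following examples are exact and can be checked by hand.

\begin{example}
The list $(1,1,-2)$ does not contain its largest modulus, so it is not the
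spectrum of a nonnegative matrix. It is the spectrum of
\[
X=\mat{0&R&0\\0&0&R\\-2/R^2&3/R&0}.
\]
For $R=15000$, deleting the negative entry gives a point with $\|G\|<10^{-8}$,
which passes the stopping test of \cite{ZBJ}. The nonnegative matrix so obtained
has spectrum $(\sqrt3,0,-\sqrt3)$.
\end{example}

\begin{example}
Let $n=8$, and prescribe positive values at all off-diagonal positions outside a
graph $\Gamma$. By Theorem \ref{th:pe}, the residual is faithful if $\Gamma$ is
the graph of the cube. It is blind at every feasible trace if $\Gamma$ consists
of two disjoint complete graphs on four vertices. Both patterns have three arcs
in each row, so a count of unknowns cannot separate the two cases.
\end{example}

\begin{example}\label{ex:two}
Over $\R$, Theorem \ref{th:main} can fail for a target with two nonreal pairs.
For $R\ge1$ let
\[
J:=\mat{0&1\\-1&0},\qquad X_R:=\mat{0&RI_2\\R^{-1}\Diag(0,1)&J}.
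\]
A real matrix $X=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ with
blocks of order two and invertible $B$ satisfies
\[
\chi_X=\det(z^2I-zT+K),\qquad T:=A+BDB^{-1},\quad K:=BDB^{-1}A-BC.
\]
In particular, $\chi_{X_R}=z^4$.

There is $\epsilon>0$, independent of $R$, such that $\|X-X_R\|<\epsilon$ implies
that $B$ is invertible and $0<\det T<2$. Suppose that such an $X$ has
$\chi_X=z^4+1$. Then $\tr T=0$, so a real similarity brings $T$ to $sJ$ with
$0<s^2<2$. In the same basis write
$K=\alpha I+\beta J+\left[\begin{smallmatrix}g&h\\h&-g\end{smallmatrix}\right]$.
Then
\[
z^4+1=(z^2+\alpha)^2+(sz-\beta)^2-g^2-h^2.
\]
This forces $\beta=0$ and $\alpha=-s^2/2$, and then $1\le\alpha^2<1$, which is
impossible. Thus the unbounded nilpotent family $X_R$ stays at distance at least
$\epsilon$ from all real matrices with characteristic polynomial $z^4+1$.
\end{example}

\section{Conclusions}\label{sec:con}
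Complex isospectral sets with equal traces approach one another at infinity, and
the worst-case rate is exactly $\|X\|^{-1/(n-1)}$. The same holds over the reals
for spectra with at most one nonreal pair. For the NIEP with $n\ge4$, an
arbitrarily small value of $\|G\|$ certifies only that the list has a nonnegative
sum. This does not contradict the convergence theorem of \cite{ZBJ}, but it shows
that a stopping test should take the size of $V$ into account. For instance,
$\|G\|(1+\|V\|)^{n-1}\to0$ forces the spectrum of $S\odot S$ to converge to
$\sigma$, because the coefficients of the characteristic polynomial have degree
at most $n$ in the entries.

Several points remain open. We have not estimated the growth of $C_n$. We do not
know whether Theorem \ref{th:main} holds over $\R$ for every target with at least
one real element; the target in Example \ref{ex:two} has none. With prescribed
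entries, we have proved blindness of $H$ only for real lists, and for
nonsymmetric patterns Lemmas \ref{lem:blind} and \ref{lem:faith} leave a gap.

\bigskip
{\bf Appendix A.} Here we prove Corollary \ref{cor:flow}. The gradient is taken
in the metric induced by the Frobenius inner product. We use the following
theorem of Kurdyka, Orro and Simon \cite{KOS}: if $\phi:\R^N\to\R$ is a
semialgebraic $C^1$ function, then only finitely many real numbers occur as
$\lim\phi(x_k)$ along sequences with
\begin{equation}\label{eq:kos}
(1+\|x_k\|)\,\|\grad\phi(x_k)\|\to0.
\end{equation}
The same conclusion holds for $\phi=\frac12\|G\|^2$ as a function of $x=(S,Q,V)$.
To see this, cover the orthogonal group by the images of the unit ball of
skew-symmetric matrices under finitely many Cayley maps
$\Omega\mapsto Q_i(I+\Omega)(I-\Omega)^{-1}$. These maps have bounded derivatives
on the ball, and the theorem applies to each pullback of $\phi$. Choose
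$\epsilon_0>0$ so that none of the finitely many limits lies in
$(0,\epsilon_0^2/2)$. The set $\{\|G\|<\epsilon_0\}$ is nonempty by Theorem
\ref{th:niep}.

Along a trajectory $x(t)$ starting in this set,
$\int_0^t\|\grad\phi\|^2\le\phi(x(0))$. By the Cauchy--Schwarz inequality, its
length up to time $t$ is at most $\sqrt{t\phi(x(0))}$, so it exists for all
$t\ge0$. The integral bound also gives times $t_k\to\infty$ with
$t_k\|\grad\phi(x(t_k))\|^2\to0$. The points $x(t_k)$ therefore satisfy
\eqref{eq:kos}, and the nonincreasing function $\phi(x(t))$ must tend to zero. If
$V$ stayed bounded along a sequence of times tending to infinity, so would $S$,
and a limit point would solve \eqref{eq:G}. Hence $\|V\|\to\infty$.

\end{document}
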